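# The Exact Price of Limited Deployments in Distributionally Robust Off-Dynamics Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often a learner must change its policy in the source environment in order to learn a robust policy. The setting is the online linear distributionally robust Markov decision process (DRMDP) with total-variation uncertainty level $\rho$ and a fail state. We determine the minimax suboptimality and the minimax regret over $K$ episodes for **every** number $B$ of deployments, every horizon and every $\rho\in[0,1)$. The bounds match up to factors polynomial in the problem parameters and $\log K$, and no policy is assumed to be exploratory. For long horizons both rates are governed by
$$\tau=\frac{\log\frac1{1-\rho}}{\log\frac m{1-\rho}},$$
where the branching number $m$ is at most the number of actions and at most the feature dimension. The minimax suboptimality is $K^{-\min\{1/2,\,1-(1-\tau)^B\}}$. The minimax regret is $K^{1/u_B}$, where $u_1=1$ and $u_{b+1}=1+\min\{b\tau,u_b/2\}$. Thus robust reinforcement learning has the rates of a batched bandit exactly when $m(1-\rho)\le1$. Square-root regret takes at most $1/\tau+\log_2\log K+2$ deployments, whatever the horizon.

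## 1 Introduction

In off-dynamics reinforcement learning (RL), a policy is trained in one environment and used in another. DRMDPs model this mismatch by optimizing the worst-case return over a set of transition kernels (Iyengar, 2005; Nilim and El Ghaoui, 2005). In applications that call for robustness, such as health care, each new data-collection policy may need separate approval. The number of deployments can then be a tighter constraint than the number of episodes.

Liu, Wang and Xu (2024) brought this constraint into robust RL. Their algorithm We-DRIVE-U attains $\sqrt K$ regret in $d$-rectangular linear DRMDPs of horizon $H$ with $O(dH\log(1+H^2K))$ policy switches. Its guarantee assumes that every policy excites every feature direction. They give no lower bound on the number of switches, and no guarantee for a budget of three or five deployments. This leaves two questions:

> *What is the best performance attainable with exactly $B$ deployments?*
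> *How does the uncertainty level change the need for adaptivity?*

We answer both. Our **main contributions** are as follows.

- We give a scalar recursion that determines the minimax suboptimality and regret for all $(K,B,H,\rho)$. A new algorithm, DR-SCOUT, attains it (Theorem 5.2). The matching lower bound holds even if the learner watches the data and switches whenever it likes (Theorem 5.3). To our knowledge, matching rates for each fixed $B$ were known for bandits but not for episodic RL, robust or otherwise.
- We solve the recursion for long horizons (Theorem 5.4). The rate $K^{-1/2}$ is attainable if and only if $(1-\tau)^B\le1/2$. The regret exponents coincide with those of batched bandits if and only if $m(1-\rho)\le1$.
- We obtain $\sqrt K$ regret with at most $\rho^{-1}\log d+\log_2\log K+3$ randomized deployments. The assumption that every policy explores is replaced by an identifiability condition that all tabular DRMDPs satisfy. For $(s,a)$-rectangular uncertainty no such condition is needed.

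**Novelty in Algorithm and Hard Instance Design.** With a fail state, the adversary removes mass $\rho$ at each step, which resembles discounting by $1-\rho$. The difference is that the adversary chooses which mass to remove. Our hard instance is a combination lock that leaks into a rewarding state with probability $\rho$ per step. The adversary removes exactly the leak, so all robust value comes from trajectories that are exponentially rare in training. This makes robustness strictly more demanding than discounting (Section 6). DR-SCOUT keeps up with such trajectories by learning, for each latent factor, a policy that reaches it with nearly the largest possible probability in the multiplicative sense.

**Technical Challenges.** An event of probability $w$ must be tracked with about $1/w$ episodes. Least squares needs $1/w^2$, which would change the exponents. Also, the depth to which exploration has succeeded depends on $w$, and errors must not multiply across steps or deployments. We analyze one algorithm against a family of truncated MDPs, one for each target step and probability scale. A level-set argument then combines the scales.

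**Notations.** We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $[V]_\alpha=\min\{V,\alpha\}$. For a measure $\mu$ and a function $V$, $\mu V=\sum_s\mu(s)V(s)$. Inequalities between vectors or measures are coordinatewise, and $\preceq$ is the semidefinite order. $\widetilde O$ hides logarithmic factors. Throughout, $\gamma=1-\rho$ and $L=\min\{H,1/\rho\}$.

## 2 Related Work

**Distributionally Robust MDPs.** Shi et al. (2023) showed that total-variation (TV) robustness can lower the sample complexity when a simulator is available. Liu and Xu (2024b) established the underlying range shrinkage for linear DRMDPs. Online learning is impossible in general, but becomes possible with a fail state or a vanishing minimal value (Liu and Xu, 2024a; Lu et al., 2024). He et al. (2025) explain this by the fact that the nominal kernel dominates the worst-case kernel away from fail states, a fact we also use. Later work treats policy regularization (Gu et al., 2025) and general function approximation (Ghosh et al., 2025). Liu, Wang and Xu (2024) is the closest work, since it bounds the number of policy switches.

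**Learning with Limited Adaptivity.** For bandits with $B$ batches, the minimax regret has order $K^{1/(2-2^{1-B})}$ (Perchet et al., 2016; Gao et al., 2019). For standard MDPs, prior work bounds the order of the number of switches or batches needed for efficient learning (Bai et al., 2019; Qiao et al., 2022; Huang et al., 2022; Johnson et al., 2024). In particular, Zhang et al. (2022) obtain $\sqrt K$ regret in tabular MDPs with $O(H+\log\log K)$ batches. They also show that $\Omega(H/\log_{|\mathcal A|}K+\log\log K)$ batches are necessary. Our lower bound builds on the argument, used there and by Huang et al. (2022), that one batch can uncover only a limited number of layers.

## 3 Preliminary

A DRMDP has a countable state space $\mathcal S$, a finite action space $\mathcal A$, a horizon $H\ge2$, known rewards $r_h(s,a)\in[0,1]$ and nominal kernels $P_h$. Initial states are drawn independently from a fixed unknown law $q_1$. We adopt the two structural assumptions of Liu, Wang and Xu (2024).

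**Assumption 3.1 (Simplex features).** $P_h(\cdot|s,a)=\sum_{i=1}^d\phi_i(s,a)\mu_{h,i}$, where $\phi(s,a)$ is a known probability vector and the factors $\mu_{h,i}$ are unknown distributions on $\mathcal S$.

**Assumption 3.2 (Fail state).** There is a known absorbing state $s_f$ with zero reward.

Let $\sigma(\mu,V)$ be the infimum of $\mu'V$ over distributions $\mu'$ within TV distance $\rho\in[0,1)$ of $\mu$. We treat both standard uncertainty sets. Their Bellman operators are
$$\mathcal T_hV(s,a)=\sum_i\phi_i(s,a)\,\sigma(\mu_{h,i},V)\quad(d\text{-rectangular}),\qquad \mathcal T_hV(s,a)=\sigma\big(P_h(\cdot|s,a),V\big)\quad((s,a)\text{-rectangular}).$$
The robust values of a Markov policy $\pi$ satisfy $V^\pi_{H+1}=0$, $Q^\pi_h=r_h+\mathcal T_hV^\pi_{h+1}$ and $V_h^\pi(s)=\mathbb E_{a\sim\pi_h(\cdot|s)}Q^\pi_h(s,a)$. The optimal values $Q^\star,V^\star$ satisfy the same equations with a maximum over $a$ (Iyengar, 2005; Liu and Xu, 2024a). All these functions vanish at $s_f$.

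For $V:\mathcal S\to[0,H]$ with $V(s_f)=0$,
$$\sigma(\mu,V)=\max_{\alpha\in[0,H]}\{\mu[V]_\alpha-\rho\alpha\}=\min\{\tilde\mu V:\ 0\le\tilde\mu\le\mu,\ \tilde\mu(\mathcal S)=\gamma\}.\tag{3.1}$$
The first equality is Remark 4.2 of Liu and Xu (2024a). For the second, $\tilde\mu+\rho\delta_{s_f}$ lies in the ball, and every $\mu'$ in the ball dominates $\min\{\mu,\mu'\}$, which has mass at least $\gamma$. The minimum is attained by deleting the mass $\rho$ on which $V$ is largest.

Call $\tilde P$ a *trimming* of a kernel $P$ if $0\le\tilde P\le P$ and each row of $\tilde P$ has mass $\gamma$. Let $V\le V'$ be functions as above. Taking the minimizers for $V$ in (3.1) gives, for either uncertainty set, a trimming $\tilde P_h$ of $P_h$ with
$$0\le\mathcal T_hV'-\mathcal T_hV\le\tilde P_h(V'-V).\tag{3.2}$$

The next assumption is used only for $d$-rectangular sets. For $(s,a)$-rectangular sets we put $\kappa=1$.

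**Assumption 3.3 (Identifiability).** There is $\kappa\ge1$ such that, for all $h$ and all Markov $\pi$,
$$\operatorname{diag}\big(\mathbb E_\pi\phi(s_h,a_h)\big)\preceq\kappa\,\mathbb E_\pi\big[\phi(s_h,a_h)\phi(s_h,a_h)^\top\big]$$
in the nominal environment.

The condition says that a policy identifies the factors it uses. It allows factors to be arbitrarily hard to reach. Tabular DRMDPs satisfy it with $\kappa=1$. The assumption $\mathbb E_\pi[\phi\phi^\top]\succeq(c/d)I$ of Liu, Wang and Xu (2024) implies it with $\kappa=d/c$.

Some condition of this kind is unavoidable. Take $\rho=1/2$, a state $s_+$ of value 1, and an action that weights two factors equally. Its robust value is $1/4$ if the factors are $\delta_{s_+}$ and $\delta_{s_f}$, and $0$ if both equal the average of these. No data can distinguish the two cases.

**Definition 3.4 (Branching number).** Factor $i$ is *available* at $s$ if $\phi_i(s,a)>0$ for some $a$. The branching number is an integer $2\le m\le d$ such that either $|\mathcal A|\le m$ or every state has at most $m$ available factors. For $|\mathcal A|,d\ge2$, one may always take $m=\min\{|\mathcal A|,d\}$. We set
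$$\theta=\frac{\log(1/\gamma)}{\log m},\qquad\tau=\frac\theta{1+\theta}.$$

**Definition 3.5 (Deployments).** A *deployment* is a distribution over Markov policies. While it is in force, each episode draws a fresh policy from it and runs that policy in the nominal environment. A *$B$-deployment algorithm* runs at most $K$ episodes and changes its deployment at most $B-1$ times. The times of change may depend on all past data.

Let $\mathrm{SubOpt}(\pi)=q_1(V_1^\star-V_1^\pi)$. We consider two goals. The first is to output a policy $\hat\pi$ with small suboptimality. The second is to run exactly $K$ episodes with small $\mathrm{Regret}(K)=\sum_{k=1}^K\mathrm{SubOpt}(\pi^k)$. We assume $K\ge\max\{B,3\}$.

## 4 Algorithm Design

DR-SCOUT takes an integer schedule $1\le t_1\le\dots\le t_B\le K$. It ignores all steps after $\bar H=\min\{H,2+\lceil\rho^{-1}\log K\rceil\}$, and in this section $H$ stands for $\bar H$. For a confidence level $\delta$, set
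$$\delta'=\frac{\delta}{6dH^2B},\qquad\iota=\log\frac{2dK}{\delta'},\qquad\lambda=\lceil8\iota\rceil,\qquad\beta=6H\sqrt{d\iota}.$$
In deployment $b$ the algorithm holds active action sets $A^b_j(s)$. We write $\Pi^b$ for the Markov policies that use only active actions. It also holds a *scout* $\pi^b_{j,i}\in\Pi^b$ for each step $j\le H-2$ and factor $i$. The scout's task is to make $\mathbb E\,\phi_i(s_j,a_j)$ large.

### 4.1 Data Collection

For each factor $i$ available at $s$, pick an active action that maximizes $\phi_i(s,\cdot)$. A *spreading action* is drawn uniformly from the at most $m$ distinct actions picked. Since the factors are nonnegative measures, the state-to-state kernels satisfy
$$P_j^\pi\le m\,P_j^{\rm spread}\qquad\text{for all }\pi\in\Pi^b.\tag{4.1}$$

A distribution $u$ on actions is a *$\chi$-probe* for a set $A$ at $s$ if, for all $a\in A$,
$$\phi(s,a)\le\chi\sum_{a'\in A}u(a')\phi(s,a'),\qquad\phi(s,a)\phi(s,a)^\top\preceq\chi\sum_{a'\in A}u(a')\phi(s,a')\phi(s,a')^\top.\tag{4.2}$$
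The uniform distribution on $A$ is an $|\mathcal A|$-probe for every subset of $A$. Every $A$ also has a $4d$-probe, which we call its *design*. To build it, average a 2-approximate Kiefer–Wolfowitz distribution (Lemma E.3) with the law of the maximizer of a uniformly chosen coordinate.

An episode of deployment $b$ draws, uniformly, a step $j\in[H-1]$ and a type in $\{\mathrm{est},\mathrm{nav}\}$. It then draws $k\in[j]$ and $i\in[d]$ uniformly, and acts as follows.

1. It follows the scout $\pi^b_{k-1,i}$ at steps $1,\dots,k-1$.
2. It takes spreading actions at steps $k,\dots,j-1$.
3. It draws $a_j$ from a probe $u_j^b(\cdot|s_j)$, and takes a fixed active action at each later state.

Only $(s_j,a_j,s_{j+1})$ is stored, in the sample labelled by $j$ and the type.

### 4.2 Robust Action Elimination

Let $x_n$ and $s_n'$ be the features and next states in the sample $(j,\mathrm{est})$. Put $\Lambda=\lambda I+\sum_nx_nx_n^\top$ and $\hat z(\alpha)=\Lambda^{-1}\sum_nx_n[V(s_n')]_\alpha$. Writing $\phi=\phi(s,a)$, define
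$$\begin{aligned}
d\text{-rectangular:}&\quad\hat{\mathcal T}_jV=\sum_i\phi_i\max_{\alpha\in[0,H]}\{\hat z_i(\alpha)-\rho\alpha\},&&\Gamma_j=\beta\sum_i\phi_i\sqrt{(\Lambda^{-1})_{ii}},\\
(s,a)\text{-rectangular:}&\quad\hat{\mathcal T}_jV=\max_{\alpha\in[0,H]}\{\phi^\top\hat z(\alpha)-\rho\alpha\},&&\Gamma_j=\beta\|\phi\|_{\Lambda^{-1}}.
\end{aligned}$$
The first line is the estimator of Liu and Xu (2024a). Starting from $\overline Q_H=\underline Q_H=r_H$, compute
$$\overline Q_j=r_j+\hat{\mathcal T}_j\overline V_{j+1}+\Gamma_j,\qquad\underline Q_j=r_j+\hat{\mathcal T}_j\underline V_{j+1}-\Gamma_j.$$
Both are clipped to $[0,H]$ and set to zero at $s_f$. Their maxima over $A_j^b(s)$ are $\overline V_j(s)$ and $\underline V_j(s)$. The surviving actions are
$$\hat A^b_j(s)=\{a\in A^b_j(s):\ \overline Q_j(s,a)\ge\underline V_j(s)\}.\tag{4.3}$$

### 4.3 Scouts with Multiplicative Accuracy

Let $x_n,s_n'$ now come from the sample $(l,\mathrm{nav})$. For $U:\mathcal S\to[0,1]$ and $v\in[0,1]^d$, define, with $0\log0=0$,
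$$\mathcal L(v)=\sum_n\big(x_n^\top v-U(s_n')\log x_n^\top v\big),\qquad\mathcal C_l(U)=\{v\in[0,1]^d:\ \mathcal L(v)\le\min\mathcal L+4d\iota\}.$$
The scout $\pi^{b+1}_{j,i}$ takes the maximizing actions in the recursion
$$U_j(s)=\max_{a\in A_j^{b+1}(s)}\phi_i(s,a),\qquad U_l(s)=\max_{a\in A_l^{b+1}(s)}\ \min_{v\in\mathcal C_l(U_{l+1})}\phi(s,a)^\top v\quad(l<j).\tag{4.4}$$

> **Algorithm 1 (DR-SCOUT).** Start with $A^1=\hat A^0=\mathcal A$ and arbitrary scouts. For $b=1,\dots,B$:
> 1. Run $t_b$ episodes as in Section 4.1, stopping if the total reaches $K$.
> 2. Compute $\hat A^b$ by (4.3), and set $A^{b+1}$ according to the mode.
> 3. Compute the scouts $\pi^{b+1}_{j,i}$ by (4.4), and discard the samples.

| Mode | $A^{b+1}$ | Probe $u^b$ | $\chi$ |
|---|---|---|---|
| Exploration | $\mathcal A$ | design for $\mathcal A$ | $4d$ |
| Regret | $\hat A^b$ | uniform on $A^b$ | $\lvert\mathcal A\rvert$ |
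| Lagged regret | $A^b\cap\hat A^{b-1}$ | average of the designs for $A^b$ and $A^{b+1}$ | $8d$ |

In exploration mode the output is any policy supported on $\hat A^B$. A set that would become empty is left unchanged.

### 4.4 Algorithm Interpretation

**Remark 4.1.** In every mode the active sets are nested, and $u^b$ is a $\chi$-probe for both $A^b$ and $A^{b+1}$. The algorithm does not need $\kappa$ and never enumerates states. The minimizations in (4.4) are $d$-dimensional convex programs. In the $d$-rectangular case each deployment solves at most $2d\bar H$ scalar dual problems.

**Remark 4.2.** Several ingredients come from standard RL. These are policy covers (Du et al., 2019), pessimistic value iteration (Jin et al., 2021), action elimination (Even-Dar et al., 2006) and log-loss for first-order guarantees (Foster and Krishnamurthy, 2021; Ayoub et al., 2024). Truncating the MDP only in the analysis follows Mhammedi et al. (2023) and Golowich et al. (2024).

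## 5 Theoretical Analysis

Both bounds are stated in terms of one quantity.

**Definition 5.1.** Let $1\le t_1\le\dots\le t_B$. For an integer $0\le h\le H-2$ and $0<w\le\gamma^h$, define $G_b=G_b(h,w)$ by
$$G_0=m^h,\qquad G_b=\max\Big\{1,\ \min\Big\{G_{b-1},\ \Big(\frac{G_{b-1}}{wt_b}\Big)^{1-\tau}\Big\}\Big\}.\tag{5.1}$$
Set $\mathcal E_0=1$ and
$$\mathcal E_b(t)=\max_{h,w}\ \min\Big\{w,\sqrt{wG_{b-1}/t_b}\Big\}.$$
Finally, with the minimum taken over integer schedules,
$$\mathcal E^\star(K,B)=\mathcal E_B(K,\dots,K),\qquad\mathcal R^\star(K,B)=\min_{t:\,t_B=K}\ \max_{b\in[B]}\ t_b\,\mathcal E_{b-1}(t).$$

To interpret this, consider a decision at step $h+1$ that has robust weight $w$. Then $G_b$ is the factor by which a learner still under-visits that decision after $b$ deployments.

The right side of (5.1) is nondecreasing in $G_{b-1}$ and nonincreasing in $wt_b$. Taking $(h,w)=(0,1)$, and replacing $w$ by $w/c$, gives respectively
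$$\mathcal E_b(t)\ge t_b^{-1/2},\qquad\mathcal E_b(t/c)\le c\,\mathcal E_b(t)\quad(1\le c\le t_1).\tag{5.2}$$
In particular, only $w\ge t_b^{-1/2}$ matters in the definition of $\mathcal E_b$, so the maximum is attained.

**Theorem 5.2 (Upper bound).** Under Assumptions 3.1–3.3, there is $C=\widetilde O(\sqrt\kappa\,\chi^2d^5L^8)$ such that each of the following holds with probability at least $1-\delta$.

1. Exploration mode with $t_b=\lfloor K/B\rfloor$ has $\mathrm{SubOpt}(\hat\pi)\le2BC\,\mathcal E^\star(K,B)$.
2. Regret mode with a minimizing schedule has $\mathrm{Regret}(K)\le BC\,\mathcal R^\star(K,B)$.
3. Lagged regret mode with $2B-1$ deployments has $\mathrm{Regret}(K)\le2BC\,\mathcal R^\star(K,B)$.

The factor $C$ depends on $|\mathcal A|$ only in part 2.

**Theorem 5.3 (Lower bound).** There is $C'=\mathrm{poly}(m,B,L,\log K)$ with the following property. For every $B$-deployment algorithm, each bound below holds on some DRMDP with $m$ actions and one-hot features.

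1. If $d\ge m+2$, then $\mathbb E\,\mathrm{SubOpt}(\hat\pi)\ge\gamma\,\mathcal E^\star(K,B)/C'$.
2. If $d\ge m+2$ and the switching times are fixed in advance, then $\mathbb E\,\mathrm{Regret}(K)\ge\gamma\,\mathcal R^\star(K,B)/C'$.
3. The same regret bound holds for arbitrary switching times once $d\ge d_0$, where $d_0=\widetilde O(mL)$.

For one-hot features the two uncertainty sets coincide and $\kappa=1$. The two theorems therefore match for both sets. We now evaluate the rates.

**Theorem 5.4 (Exact exponents).** Let $\rho\in(0,1)$, and define
$$\alpha_B=\min\{\tfrac12,\ 1-(1-\tau)^B\},\qquad u_1=1,\qquad u_{b+1}=1+\min\{b\tau,\ u_b/2\}.$$
For every $H$,
$$\mathcal E^\star(K,B)\le K^{-\alpha_B},\qquad\mathcal R^\star(K,B)\le2K^{1/u_B}.$$
If $H\ge3+\frac{\log K}{2\rho}$, then also $\mathcal E^\star(K,B)\ge\gamma K^{-\alpha_B}$ and $\mathcal R^\star(K,B)\ge\gamma K^{1/u_B}$.

**Remark 5.5 (Phase transition).** We have $\tau\ge1/2$ exactly when $m(1-\rho)\le1$. In that case one deployment gives the rate $K^{-1/2}$, and $u_B=2-2^{1-B}$ is the batched bandit value. If $m(1-\rho)>1$, then $u_2<3/2$, and by induction the regret exponent is strictly worse than the bandit exponent for every $B\ge2$. The table lists the pairs $(\alpha_B,\,1/u_B)$ for $\rho=1/2$.

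| | $B=1$ | $B=2$ | $B=3$ | $B=4$ |
|---|---|---|---|---|
| $m=2$ | (1/2, 1) | (1/2, 2/3) | (1/2, 4/7) | (1/2, 8/15) |
| $m=4$ | (1/3, 1) | (1/2, 3/4) | (1/2, 3/5) | (1/2, 6/11) |
| $m=16$ | (1/5, 1) | (9/25, 5/6) | (61/125, 5/7) | (1/2, 5/8) |

**Remark 5.6 (Deployment complexity).** The rate $K^{-1/2}$, uniformly in $H$, needs exactly $\lceil\log2/\log(1+\theta)\rceil$ deployments. This number does not depend on the accuracy. For regret, unrolling the recursion gives
$$2-u_B=\max_{0\le j<B}(1-j\tau)\,2^{j+1-B}\le2^{\lceil1/\tau\rceil-B}.$$
Hence $B=\lceil1/\tau\rceil+\lceil\log_2\log K\rceil$ gives $K^{1/u_B}\le\sqrt{eK}$. Here $1/\tau\le1+\rho^{-1}\log m$.

## 6 Discussion on the Tightness and the Role of Robustness

**Standard MDPs.** At $\rho=0$, the $(s,a)$-rectangular case of our theorems covers standard MDPs with simplex features. For the constant schedule $K$ and $wK\ge1$, (5.1) gives
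$$wG_{B-1}/K=\max\{w/K,\ w^2(w_0/w)^B\},\qquad w_0=m^{h/B}/K.$$
The maximum over $w$ in Definition 5.1 is therefore
$$\min\{1,\sqrt{m^h/K}\}\quad(B=1),\qquad\max\{K^{-1/2},\min\{1,m^{h/B}/K\}\}\quad(B\ge2).\tag{6.1}$$
Taking $h=H-2$ gives $\mathcal E^\star$.

**Robustness is harder than discounting.** Replace $\mathcal T_j$ by $\gamma P_j$, and estimate it by $\gamma\phi^\top\hat z(H)$ with bonus $\beta\|\phi\|_{\Lambda^{-1}}$. Lemma A.2 then holds with $\gamma^h$ times a nominal occupancy in place of a trimmed one, and (A.2) applies to that occupancy with $\rho=0$. Up to polynomial factors, the suboptimality is at most the maximum over $h$ of $\gamma^h$ times (6.1). This is at most $K^{-\min\{1/2,\theta B\}}$. Since $\theta B>1-(1+\theta)^{-B}=1-(1-\tau)^B$, the robust rate is strictly slower whenever $\alpha_B<1/2$. For $m=4$, $\rho=1/2$ and $B=1$, the two rates are $K^{-1/2}$ and $K^{-1/3}$.

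**What is not tight.** We have not optimized the polynomial $C$. Its dependence on $d$ and $L$ is worse than that of the leading term of We-DRIVE-U. Our deployments are randomized, while We-DRIVE-U uses deterministic policies. For exponentially large action sets, our regret bounds match only up to a factor of two in $B$.

**Dependence on the horizon.** For fixed $\rho$, our upper bound does not grow with $H$, while the lower bound stated by Liu, Wang and Xu (2024) grows as $\sqrt H$. The features in their instances depend on the hidden parameter, so those instances lie outside our setting. The recursion for $S_k$ in their proof also appears to omit a factor $1-\rho$ in front of $S_{k+1}$. We do not use that bound.

## 7 Conclusion

We determined, up to polynomial factors, the minimax suboptimality and regret of online linear DRMDPs for each number of deployments. For long horizons the exponents depend on the branching number and the uncertainty level only through $\tau$, and they change regime at $m(1-\rho)=1$. It remains open to attain these exponents together with the optimal polynomial factors.

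## A Proof of the Upper Bound

### A.1 Technical Lemmas

By (3.2), dropping the rewards after step $\bar H<H$ changes any robust value at step 1 by at most $\gamma^{\bar H}L\le L/K$. By (5.2), this is absorbed into $C\mathcal E_b$. Shortening the horizon cannot increase $\mathcal E_b$. In Appendices A and B we may therefore take $H=\bar H=\widetilde O(L)$.

Fix a completed deployment $b$. Let $\nu_j^b$ be the law of $s_j$ in an episode labelled $j$, and let
$$g_j(s)=\min\Big\{H,\ 4\max_{a\in A_j^b(s)}\Gamma_j(s,a)\Big\}.$$
A *trimmed occupancy* at step $h+1$ is a measure $q_1\tilde P_1\cdots\tilde P_h$, where for some $\pi\in\Pi^b$ each $\tilde P_j$ is a trimming of $P_j^\pi$. Its mass is $\gamma^h$. Let $\mathcal Q^b_{h+1}$ be the set of these measures.

**Lemma A.1 (Good event).** There are $C_1=O(\chi^2d^3H^2\iota)$ and $C_2=O(\chi\kappa d^2H^3\iota)$, both at least 1, such that with probability at least $1-\delta$ the following hold for every completed deployment $b$.

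(a) For every $j<H$ and $V\in\{\overline V_{j+1},\underline V_{j+1}\}$, we have $|\hat{\mathcal T}_jV-\mathcal T_jV|\le\Gamma_j$. Moreover, $\nu_j^bg_j^2\le C_2/t_b$.

(b) In every backup in (4.4), the maximizing action $a$ satisfies $U_l(s)\le P_lU_{l+1}(s,a)$. Moreover, there is $e_l\ge0$ with $\nu_l^be_l\le C_1/t_b$ such that, for all $s$,
$$U_l(s)\ge\Big(1-\frac1{2H}\Big)\max_{a\in A_l^{b+1}(s)}P_lU_{l+1}(s,a)-e_l(s).$$

**Lemma A.2 (Elimination).** On the good event no optimal action is eliminated, and every policy $\pi$ supported on $\hat A^b$ satisfies
$$\mathrm{SubOpt}(\pi)\le2H\sum_{h=0}^{H-2}\ \sup_{\tilde q\in\mathcal Q^b_{h+1}}\tilde q\,g_{h+1}.$$

**Lemma A.3 (Coverage at every scale).** Let $C_3=16d^2H^3C_1$. On the good event, for all $0\le h\le H-2$, $0<w\le\gamma^h$, $\tilde q\in\mathcal Q^b_{h+1}$ and $S\subseteq\mathcal S$,
$$\tilde q(S)\le4d^2H\,G_{b-1}(h,w)\,\nu^b_{h+1}(S)+C_3w.\tag{A.1}$$

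### A.2 Proof of Theorem 5.2

Work on the good event. Fix $h$, $\tilde q\in\mathcal Q^b_{h+1}$ and $z\in(0,H]$. Let $S=\{g_{h+1}>z\}$ and $p=\tilde q(S)$, and suppose $p>0$. Markov's inequality gives $\nu^b_{h+1}(S)\le C_2/(t_bz^2)$.

Apply (A.1) with $w=p/(2C_3)$, which is at most $\gamma^h$. This gives $p\le8d^2HC_2G_{b-1}/(t_bz^2)$. Hence
$$(zp)^2\le16d^2HC_2C_3\,\frac{wG_{b-1}}{t_b},\qquad zp\le Hp=2HC_3w.$$
Let $C_4=\max\{2HC_3,\,4d\sqrt{HC_2C_3}\}=\widetilde O(\sqrt\kappa\chi^2d^5H^6)$. We have shown that $z\,\tilde q(g_{h+1}>z)\le C_4\sup_w\min\{w,\sqrt{wG_{b-1}/t_b}\}$ for every $z\in(0,H]$. Integrating the tail over $z\in[1/K,H]$ yields
$$\tilde q\,g_{h+1}\le\frac1K+C_4\log(HK)\sup_{0<w\le\gamma^h}\min\Big\{w,\sqrt{wG_{b-1}(h,w)/t_b}\Big\}.\tag{A.2}$$
By Lemma A.2 and (5.2), every policy supported on $\hat A^b$ has suboptimality at most $C\mathcal E_b(t)$, with $C=\widetilde O(H^2C_4)$. This also holds trivially for $b=0$.

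Part 1 follows from $\lfloor K/B\rfloor\ge K/(2B)$ and (5.2).

For part 2, deployment $b$ uses only actions in $\hat A^{b-1}$, so it contributes at most $Ct_b\mathcal E_{b-1}(t)$. Since $t_B=K$, all $K$ episodes are covered.

For part 3, take a minimizing schedule $t$ and run $t'=(t_1,t_1,\dots,t_{B-1},t_{B-1},t_B)$. Deployments 1 and 2 each contribute at most $Ct_1$. For $j\ge2$, deployments $2j-1$ and $2j$ have length at most $t_j$ and use only actions in $\hat A^{2j-3}$. Extra applications of (5.1) can only decrease $G$, so $\mathcal E_{2j-3}(t')\le\mathcal E_{j-1}(t)$. Each deployment therefore contributes at most $C\mathcal R^\star(K,B)$. ∎

## B Proof of the Technical Lemmas

### B.1 Proof of Lemma A.1

Condition on the earlier deployments and on the labels in deployment $b$. The samples with different labels are then independent, and each is i.i.d. The functions $\overline V_{j+1},\underline V_{j+1}$ do not depend on the sample $(j,\mathrm{est})$. The function $U_{l+1}$ and the sets $A^{b+1}$ do not depend on the sample $(l,\mathrm{nav})$. We may therefore treat them as fixed. Below we use at most $6dH^2$ events per deployment, each failing with probability at most $\delta'$.

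If $t_b\ge16H\iota$, the Chernoff bound shows that a given sample has size $N\ge t_b/(4H)$ with probability at least $1-\delta'$. If $t_b<16H\iota$, the two bounds involving $t_b$ are trivial, since $g_j\le H$ and we may take $e_l=1$. So it suffices to prove those two bounds in terms of $N$.

**Part (a).** Let $z(\alpha)=(\mu_{j,i}[V]_\alpha)_{i\in[d]}$ and $\xi_n(\alpha)=[V(s_n')]_\alpha-x_n^\top z(\alpha)$. Then
$$\|\hat z(\alpha)-z(\alpha)\|_\Lambda\le\Big\|\sum_nx_n\xi_n(\alpha)\Big\|_{\Lambda^{-1}}+H\sqrt{\lambda d}.$$
Lemma E.1 and a union bound show that the first term is at most $H\sqrt{3d\iota}$ at the $K+1$ multiples of $H/K$ in $[0,H]$. Moving $\alpha$ to a neighbouring grid point changes each $\xi_n$ by at most $H/K$, and hence the first term by at most $H$. Thus $\|\hat z(\alpha)-z(\alpha)\|_\Lambda\le\beta$ for all $\alpha$. Cauchy–Schwarz and (3.1) give $|\hat{\mathcal T}_jV-\mathcal T_jV|\le\Gamma_j$.

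Let $\Sigma=\mathbb E\,x_nx_n^\top$ and $\bar\Lambda=N\Sigma+\lambda I$. Write $\Lambda$ as the sum of the matrices $x_nx_n^\top$ and $\lambda$ copies of $I$. After conjugation by $\bar\Lambda^{-1/2}$, each summand has norm at most $1/\lambda$ and the sum has mean $I$. Lemma E.2 gives $\Lambda\succeq\bar\Lambda/2$, so $\operatorname{tr}(\Lambda^{-1}\Sigma)\le2d/N$.

In the $(s,a)$-rectangular case, (4.2) gives $\mathbb E_{s\sim\nu_j^b}\max_a\Gamma_j^2\le\beta^2\chi\operatorname{tr}(\Lambda^{-1}\Sigma)$, where the maximum is over active actions. In the $d$-rectangular case, Jensen's inequality gives $\Gamma_j^2\le\beta^2\sum_i\phi_i(\Lambda^{-1})_{ii}$. Assumption 3.3 is preserved under mixtures of policies, so with (4.2),
$$\mathbb E_{s\sim\nu_j^b}\max_a\Gamma_j^2\le\beta^2\chi\operatorname{tr}\big(\Lambda^{-1}\operatorname{diag}(\mathbb Ex_n)\big)\le\beta^2\chi\kappa\operatorname{tr}(\Lambda^{-1}\Sigma).$$
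In both cases $\nu^b_jg_j^2\le32\beta^2\chi\kappa d/N$, which proves (a).

**Part (b), step 1: the confidence set.** Let $U=U_{l+1}$, $\mathcal C=\mathcal C_l(U)$ and $v^\star=(\mu_{l,i}U)_{i\in[d]}$, so that $P_lU=\phi^\top v^\star$. For a sample point $(x,s')$, define
$$\mathcal D(v)=\mathbb E\big(\sqrt{x^\top v}-\sqrt{x^\top v^\star}\big)^2.$$
Fix $v$ in the grid $\{1/K,\dots,1\}^d$. Write $p=x^\top v^\star$, $p'=x^\top v$ and $y=U(s')$. Since $y\in[0,1]$ has conditional mean $p$, convexity gives $\mathbb E[c^y|x]\le e^{p(c-1)}$ for all $c>0$. Taking $c=\sqrt{p'/p}$,
$$\mathbb E\Big[\exp\Big(\frac{p-p'}2+\frac y2\log\frac{p'}p\Big)\,\Big|\,x\Big]\le e^{-(\sqrt p-\sqrt{p'})^2/2}\le1-\frac{(\sqrt p-\sqrt{p'})^2}3.$$
This also holds when $p=0$, because then $y=0$. Hence $\exp\big(\frac12(\mathcal L(v^\star)-\mathcal L(v))+\frac N3\mathcal D(v)\big)$ has mean at most 1. By Markov's inequality and a union bound, with probability at least $1-\delta'$ every grid point satisfies
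$$\mathcal L(v^\star)-\mathcal L(v)+\tfrac{2N}3\mathcal D(v)\le2d\iota.$$

Round an arbitrary $v\in[0,1]^d$ up to a grid point $v'$. Since $x$ is a probability vector, $\mathcal L(v')\le\mathcal L(v)+1$ and $\mathcal D(v)\le2\mathcal D(v')+2/K$. So $\mathcal L(v^\star)-\mathcal L(v)+\frac N3\mathcal D(v)\le4d\iota$ for all $v$. It follows that
$$v^\star\in\mathcal C,\qquad\mathcal D(v)\le\zeta:=24d\iota/N\quad\text{for all }v\in\mathcal C.$$
The inclusion proves the first claim of (b).

**Part (b), step 2: pointwise widths.** In this step, sums and maxima over $a$ range over $A_l^{b+1}(s)$. Let $v^i$ maximize the $i$-th coordinate over the compact set $\mathcal C$, and let $\bar v=(v^i_i)_{i\in[d]}$. Rounding up a minimizer of $\mathcal L$ shows that $\bar v_i\ge1/K$. Define
$$F(s)=\max_a\phi^\top v^\star,\qquad\omega(s)=\max_a\phi^\top\bar v,\qquad Z(s)=\max_a\max_{v\in\mathcal C}|\phi^\top(v-v^\star)|.$$
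Then $U_l\ge F-Z$. Also define
$$Y(s)=\sum_{i=1}^d\sum_au^b_l(a|s)\big(\sqrt{\phi^\top v^i}-\sqrt{\phi^\top v^\star}\big)^2,$$
so that $\nu^b_lY\le d\zeta$. Using $\bar v\le\sum_iv^i$, (4.2) and the inequality $p'\le2p+2(\sqrt p-\sqrt{p'})^2$, we get
$$\omega\le2\chi dF+2\chi Y.\tag{B.1}$$

For a sampled pair $(s,a)$, let $X=\phi(s,a)\mathbf 1\{a\in A_l^{b+1}(s)\}/\sqrt{\omega(s)}$ and $\Sigma_X=\mathbb EXX^\top$. For $v\in\mathcal C$ and $a\in A_l^{b+1}(s)$, we have $(\sqrt{\phi^\top v}+\sqrt{\phi^\top v^\star})^2\le4\omega$. Hence $\|v-v^\star\|^2_{\Sigma_X}\le4\zeta$. Almost surely $X$ lies in the range of $\Sigma_X$. By (4.2) and Cauchy–Schwarz,
$$\nu_l^b(Z^2/\omega)\le\chi\,\mathbb E\max_{v\in\mathcal C}\big(X^\top(v-v^\star)\big)^2\le4\chi\zeta\,\mathbb E\,X^\top\Sigma_X^\dagger X\le4\chi d\zeta.$$
Finally, the AM–GM inequality and (B.1) give
$$Z\le\frac{\omega}{4\chi dH}+\chi dH\frac{Z^2}\omega\le\frac F{2H}+e_l,\qquad e_l:=\frac Y{2dH}+\chi dH\frac{Z^2}\omega.$$
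Thus $\nu_l^be_l\le5\chi^2d^2H\zeta$, which proves (b). ∎

### B.2 Proof of Lemma A.2

Suppose that $A^b$ contains all optimal actions. Lemma A.1(a), monotonicity of $\mathcal T_j$ and backward induction give $\underline Q\le Q^\star\le\overline Q$ and $\underline V\le V^\star\le\overline V$. Hence $\hat A^b$ contains all optimal actions. The first claim follows by induction on $b$.

Let $W_j(s)=\max_{a\in A^b_j(s)}(\overline Q_j-\underline Q_j)(s,a)$, and let $\pi'\in\Pi^b$ take the maximizing actions. Then $\overline V_j-\underline V_j\le W_j$ and $W_H=0$. By Lemma A.1(a) and (3.2),
$$W_j\le g_j+\tilde P_j'W_{j+1}$$
for a trimming $\tilde P'_j$ of $P_j^{\pi'}$.

For $a\in\hat A^b_j(s)$, (4.3) gives
$$V_j^\star(s)-Q_j^\star(s,a)\le(\overline V_j-\underline V_j)(s)+(\overline Q_j-\underline Q_j)(s,a)\le2W_j(s).$$
Using (3.2) again,
$$V_j^\star-V_j^\pi\le2W_j+\tilde P_j(V^\star_{j+1}-V^\pi_{j+1})$$
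for a trimming $\tilde P_j$ of $P_j^\pi$. Unrolling both recursions yields
$$\mathrm{SubOpt}(\pi)\le2\sum_{1\le j\le l<H}q_1\tilde P_1\cdots\tilde P_{j-1}\tilde P'_j\cdots\tilde P'_{l-1}\,g_l.$$
The policy that follows $\pi$ before step $j$ and $\pi'$ afterwards belongs to $\Pi^b$. So each measure in this sum belongs to $\mathcal Q^b_l$. ∎

### B.3 Proof of Lemma A.3

Fix $(h,w)$, and set $\eta_j=16dH^2C_1\,w\,\gamma^{j-h}$ for $j\in[h]$.

**Step 1: truncation.** For $\pi\in\Pi^b$, start from $\bar q_1^{b,\pi}=q_1$ and define recursively
$$f^{b,\pi}_{j,i}=\sum_{s,a}\bar q_j^{b,\pi}(s)\pi_j(a|s)\phi_i(s,a),\qquad I_j^b=\Big\{i:\sup_{\pi'\in\Pi^b}f_{j,i}^{b,\pi'}\ge\eta_j\Big\},\qquad\bar q^{b,\pi}_{j+1}=\sum_{i\in I_j^b}f_{j,i}^{b,\pi}\mu_{j,i}.$$
This discards the factors that no active policy reaches often enough. Since $\Pi^{b+1}\subseteq\Pi^b$, induction on $j$ shows that $I_j^{b+1}\subseteq I_j^b$ and $\bar q_j^{b+1,\pi}\le\bar q_j^{b,\pi}$ for $\pi\in\Pi^{b+1}$.

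Let $\tilde q_j=q_1\tilde P_1\cdots\tilde P_{j-1}$ be trimmed occupancies of $\pi\in\Pi^b$, and let $o_j=(\tilde q_j-\bar q_j^{b,\pi})_+$. Then
$$\tilde q_{j+1}\le\bar q_j^{b,\pi}P_j^\pi+o_j\tilde P_j=\bar q^{b,\pi}_{j+1}+\sum_{i\notin I_j^b}f_{j,i}^{b,\pi}\mu_{j,i}+o_j\tilde P_j.$$
So $o_{j+1}(\mathcal S)\le d\eta_j+\gamma\,o_j(\mathcal S)$, and therefore
$$o_{h+1}(\mathcal S)\le\sum_{j=1}^h\gamma^{h-j}d\eta_j\le C_3w.\tag{B.2}$$

**Step 2: the frontier.** Let $D_b=\lceil\log_mG_b\rceil$ and $k_b=h+1-D_{b-1}$. Let $\psi_k^b$ be the law of $s_k$ under the scout $\pi^b_{k-1,i}$ with $i$ uniform, and put $\psi^b_1=q_1$. We claim that
$$\bar q_k^{b,\pi}\le4d\,\psi_k^b\qquad\text{for all }k\le k_b,\ \pi\in\Pi^b.\tag{B.3}$$
An episode labelled $l$ picks $k=\min\{l,k_b\}$ with probability at least $1/H$. So (B.3) and (4.1) imply
$$\bar q_l^{b,\pi}\le4dH\,m^{(l-k_b)_+}\nu_l^b\qquad(l\le h+1).\tag{B.4}$$
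Since $m^{D_{b-1}}\le dG_{b-1}$, the lemma follows from (B.2) and (B.4) at $l=h+1$.

**Step 3: proof of (B.3).** The case $k=1$ is trivial, and this covers $b=1$ because $k_1=1$. Assume (B.3) for $b$, and fix $j$ with $2\le j+1\le k_{b+1}$. Then $D_b\le h-j<h$, so $G_b<G_0$. We first show that
$$G_{b-1}\le wt_b\,G_b^{1+\theta}.\tag{B.5}$$
If $G_b<G_{b-1}$, this follows from (5.1), because $1+\theta=1/(1-\tau)$. Otherwise let $c<b$ be the last index with $G_c<G_{c-1}$. Then $G_{b-1}=G_b=G_c\le G_{c-1}\le wt_cG_c^{1+\theta}$, and $t_c\le t_b$.

Consider the recursion (4.4) for the scout $\hat\pi=\pi^{b+1}_{j,i}$, and let $\pi\in\Pi^{b+1}$. The first claim of Lemma A.1(b) gives $\mathbb E_{\hat\pi}\phi_i(s_j,a_j)\ge q_1U_1$. Since $U_{l+1}\ge0$, the second claim gives
$$\bar q_l^{b+1,\pi}U_l\ge\big(1-\tfrac1{2H}\big)\bar q_{l+1}^{b+1,\pi}U_{l+1}-\bar q_l^{b+1,\pi}e_l.$$
Chain these inequalities over $l<j$. Using $\bar q^{b+1,\pi}_l\le\bar q^{b,\pi}_l$ and (B.4), we obtain
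$$\mathbb E_{\hat\pi}\phi_i(s_j,a_j)\ge\tfrac12f_{j,i}^{b+1,\pi}-4dH^2C_1\,m^{(j-1-k_b)_+}/t_b.$$
Now $j-1-k_b\le D_{b-1}-D_b-2\le\log_m(G_{b-1}/G_b)$. By (B.5),
$$m^{(j-1-k_b)_+}/t_b\le wG_b^\theta\le w\gamma^{-D_b}\le w\gamma^{j-h}.$$
The subtracted term is thus at most $\eta_j/4$. For $i\in I_j^{b+1}$ we conclude that
$$\mathbb E_{\hat\pi}\phi_i(s_j,a_j)\ge\tfrac14\sup_{\pi\in\Pi^{b+1}}f^{b+1,\pi}_{j,i}.$$
Hence, for every $\pi\in\Pi^{b+1}$,
$$\psi^{b+1}_{j+1}\ge\frac1{4d}\sum_{i\in I_j^{b+1}}f_{j,i}^{b+1,\pi}\mu_{j,i}=\frac{\bar q_{j+1}^{b+1,\pi}}{4d}.$$
This is (B.3) for $b+1$. ∎

## C Proof of the Minimax Lower Bound

### C.1 Construction of Hard Instances

A *lock* $\ell$ has parameters $(h,w,\Delta)$ with $0\le h\le\bar H-2$, $0<w\le\gamma^h$ and $0<\Delta\le1$. Its secrets are digits $a_1^\ell,\dots,a_h^\ell\in[m]$ and a sign $\varsigma_\ell\in\{\pm1\}$. All secrets are independent and uniform. Given $J$ locks, put
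$$M=16mB^2J\bar H(\log_2K+2).$$

The action set is $[m]$. The states are $s_f$, an absorbing state $s_+$, and one state $x_\ell$ per lock. The reward is 1 at $s_+$ and 0 elsewhere. Features are one-hot, with one coordinate for each pair $(x_\ell,a)$ and one for each of $s_+$ and $s_f$. This uses $mJ+2$ coordinates, and any others are left unused.

An episode starts at $x_\ell$ with probability $w\gamma^{-h}/M$, and at $s_f$ with the remaining probability. The transitions from $x_\ell$ are as follows.

- At a step $j\le h$, the next state is $s_+$ with probability $\rho$. Otherwise it is $x_\ell$ if the action equals $a_j^\ell$, and $s_f$ if not.
- At step $h+1$, the next state is $s_+$ with probability $\rho+\gamma p_a$, and $s_f$ otherwise. Here $p_1=\frac12+\varsigma_\ell\Delta/M$, and $p_a=\frac12-\varsigma_\ell\Delta/M$ for $a\ne1$.
- At later steps, the next state is $s_f$.

The robust value of $s_+$ at step $j\le H$ is $1+\gamma+\dots+\gamma^{H-j}$. This is at least 1 and is the largest possible value. By (3.1), the adversary always deletes mass $\rho$ from $s_+$. Therefore
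$$V_1^\pi(x_\ell)=\gamma^{h+1}\,V^\star_{h+2}(s_+)\prod_{j\le h}\pi_j(a_j^\ell|x_\ell)\sum_a\pi_{h+1}(a|x_\ell)\,p_a.$$

Call a distribution over policies *wrong on $\ell$* if it plays an action with non-maximal $p_a$ at $(h+1,x_\ell)$ with probability at least $1/2$. Any fixed distribution is wrong for at least one of the two signs. If it is wrong on $\ell$, its mean suboptimality is at least
$$\frac{w\gamma^{-h}}M\cdot\gamma^{h+1}\cdot\frac\Delta M=\frac{\gamma w\Delta}{M^2}.\tag{C.1}$$

### C.2 Reduction to Uninformative Tests

A *test* of $\ell$ is an episode that occupies $x_\ell$ at step $h+1$. The lock is *hidden* as long as it has had at most $\Delta^{-2}$ tests. Let $\mathbb P$ be the joint law of the secrets and the whole run. Let $\mathbb Q$ be the same law, except that the first $\lfloor\Delta^{-2}\rfloor$ tests of each lock use $p_a=1/2$.

For one such test, the KL divergence is at most the $\chi^2$ divergence, which is at most $(\gamma\Delta/M)^2/(\gamma/4)\le4\Delta^2/M^2$. The chain rule and Pinsker's inequality give
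$$\mathrm{TV}(\mathbb P,\mathbb Q)\le\sqrt{2J}/M\le1/8.\tag{C.2}$$
Under $\mathbb Q$, the likelihood of a history does not involve the signs of hidden locks. Given the history, these signs are therefore independent and uniform.

Let $T_b$ be the index of the last episode of deployment $b$. If fewer than $B$ deployments are used, we add empty ones at the end.

**Lemma C.1.** With $\mathbb Q$-probability at least $7/8$, for every lock and every $b\in[B]$, the number of tests in the first $T_b$ episodes is at most $wT_b/G_{b-1}(h,w)$. Here $G$ is computed from the realized schedule $(T_1,\dots,T_B)$.

*Proof.* Fix a lock. Let $h+1-\hat D_b$ be the latest step at which $x_\ell$ was occupied in the first $b$ deployments, with $\hat D_b=h$ if it was never occupied. Put $\hat G_b=m^{\hat D_b}$, so that $\hat G_0=G_0$.

Condition on the history at the start of deployment $b$, including the choice of that deployment. The digits after step $h+1-\hat D_{b-1}$ have not affected this history, so they remain independent and uniform. Let $0\le D\le\hat D_{b-1}$. To occupy $x_\ell$ at step $h+1-D$, an episode must start at $x_\ell$, avoid $h-D$ leaks, and guess at least $\hat D_{b-1}-D-1$ of these digits. This has conditional probability at most
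$$\frac{w\gamma^{-h}}M\,\gamma^{h-D}\,m^{D+1-\hat D_{b-1}}=\frac mM\,c_D,\qquad c_D:=\frac{w\,m^{D(1+\theta)}}{\hat G_{b-1}}.$$

Generate $2K$ episodes from the deployment, and show the learner only those before it switches. For a power of two $T\le2K$, Markov's inequality shows that the number of such occupations in the first $T$ episodes exceeds $Tc_D/(2B)$ with probability at most $2Bm/M$. A union bound over $T$, $D$, $b$ and the locks gives total failure probability at most $1/8$. Outside the failure event, for every $T\le K$ this number is at most $Tc_D/B$.

If $\hat D_b<\hat D_{b-1}$, at least one occupation with $D=\hat D_b$ occurred. Hence $1\le wT_b\hat G_b^{1+\theta}/\hat G_{b-1}$, that is, $\hat G_b\ge(\hat G_{b-1}/(wT_b))^{1-\tau}$. Otherwise $\hat G_b=\hat G_{b-1}$. In both cases $\hat G_b\ge1$. Monotonicity of (5.1) and induction give $\hat G_b\ge G_b$.

Taking $D=0$, the number of tests in the first $b$ deployments is at most $\sum_{j\le b}wT_j/(BG_{j-1})\le wT_b/G_{b-1}$. ∎

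On the event of Lemma C.1, a lock is still hidden after deployment $b$ whenever
$$w\Delta\le\min\Big\{w,\sqrt{wG_{b-1}(h,w)/T_b}\Big\}.\tag{C.3}$$
For $b=0$ every lock is hidden, including $(0,1,1)$, which has $w\Delta=\mathcal E_0$.

### C.3 Proof of Theorem 5.3

**Part 1.** Use one lock, with $(h,w)$ attaining $\mathcal E^\star(K,B)$ and $w\Delta=\mathcal E^\star(K,B)$. Since $T_b\le K$ for all $b$, condition (C.3) holds for $b=B$. So under $\mathbb Q$ the lock is hidden at the end with probability at least $7/8$, and $\hat\pi$ is wrong with probability at least $7/16$. By (C.2), it is wrong with $\mathbb P$-probability at least $1/4$. By (C.1), the expected suboptimality, averaged over the secrets, is at least $\gamma\mathcal E^\star/(4M^2)$. Some choice of secrets attains at least this average.

**Part 2.** The schedule $T$ is deterministic. Choose $b$ to maximize $T_b\mathcal E_{b-1}(T)$, and use one lock with $w\Delta=\mathcal E_{b-1}(T)$, where $(h,w)$ attains this value. As in part 1, each of the first $b$ deployments is wrong with $\mathbb P$-probability at least $1/4$. The expected regret is at least $\gamma T_b\mathcal E_{b-1}(T)/(4M^2)\ge\gamma\mathcal R^\star/(4M^2)$.

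**Part 3.** Consider all admissible triples $(h,w,\Delta)$ in which $w$ and $\Delta$ are powers of two in $[K^{-1/2}/2,1]$. There are $J_0=O(\bar H\log^2K)$ of them. Use $r=\lceil\log_2(8BJ_0)\rceil$ locks for each triple, so that $d_0=mrJ_0+2$.

For any realized schedule and any $b\ge1$, the maximum defining $\mathcal E_b(T)$ is attained at some $w\ge K^{-1/2}$. This forces $h\le\bar H-2$. Round $w$ down to a power of two, which can only increase $G_{b-1}$. Then take the largest power of two $\Delta$ allowed by (C.3). The resulting triple is in our list and has $w\Delta\ge\mathcal E_b(T)/4$.

Suppose all $r$ locks of a triple are hidden when a deployment is chosen. Under $\mathbb Q$, the conditional probability that the deployment is wrong on none of them is at most $2^{-r}$. Take a union bound over triples and deployments, and use Lemma C.1 and (C.2). With $\mathbb P$-probability at least $5/8$, for every $b\in[B]$, each of the first $b$ deployments has mean suboptimality at least $\gamma\mathcal E_{b-1}(T)/(4M^2)$.

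On this event, the mean suboptimalities of the $K$ episodes sum to at least
$$\frac\gamma{4M^2}\max_bT_b\,\mathcal E_{b-1}(T)\ge\frac{\gamma\,\mathcal R^\star(K,B)}{4M^2}.$$
Each episode draws its policy afresh, so this sum has the same expectation as the regret. All three parts therefore hold with $C'=16M^2$. ∎

## D Proof of Theorem 5.4

For a schedule with $t_B\le K$, let $\epsilon_0=1$ and $\epsilon_b=\epsilon_{b-1}^{1-\tau}t_b^{-\tau}$. Induction gives $\epsilon_{b-1}\ge1/t_b$, so the sequence $\epsilon_b$ is nonincreasing.

**Lemma D.1.** For $b\ge1$, we have $\mathcal E_b(t)\le\max\{\epsilon_b,t_b^{-1/2}\}$. If $H\ge3+\frac{\log K}{2\rho}$, then also $\mathcal E_b(t)\ge\gamma\max\{\epsilon_b,t_b^{-1/2}\}$.

*Proof.* Put $y_b=wG_b^\theta$. Then $y_0=w\gamma^{-h}\le1$, and (5.1) becomes
$$y_b=\max\big\{w,\ \min\{y_{b-1},\ y_{b-1}^{1-\tau}t_b^{-\tau}\}\big\}.$$
By induction, either $y_b=w$ or $y_b\le\epsilon_b$.

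If $G_{b-1}=1$, the pair $(h,w)$ contributes at most $t_b^{-1/2}$ to $\mathcal E_b$. Otherwise $w<y_{b-1}\le\epsilon_{b-1}$, and
$$\frac{wG_{b-1}}{t_b}\le\frac w{t_b}\Big(\frac{\epsilon_{b-1}}w\Big)^{1/\theta}=w^2\Big(\frac{\epsilon_b}w\Big)^{1/\tau}.\tag{D.1}$$
The right side is monotone in $w$. It equals $\epsilon_b^2$ at $w=\epsilon_b$, and it is at most $1/t_b$ at $w=\epsilon_{b-1}$. This proves the upper bound for $w\ge\epsilon_b$. For $w<\epsilon_b$, the contribution is at most $w<\epsilon_b$.

For the lower bound, by (5.2) we may assume $\epsilon_b\ge t_b^{-1/2}\ge K^{-1/2}$. Let $h$ be the least integer with $\gamma^h\le\epsilon_b$, and let $w=\gamma^h$. Then $h\le H-2$ and $w\ge\gamma\epsilon_b$. Also $y_j=\epsilon_j$ for $j\le b$, so (D.1) holds with equality and its right side is at least $w^2$. Hence $\mathcal E_b\ge w$. ∎

For the constant schedule $K$, we have $\epsilon_B=K^{-(1-(1-\tau)^B)}$. This proves the claims about $\mathcal E^\star$.

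**Upper bound on $\mathcal R^\star$.** The sequence $u_b$ is nondecreasing by induction. It also satisfies $u_{b+1}\le u_b+\tau$. This is immediate if $u_b=1+(b-1)\tau$. Otherwise $u_{b+1}-u_b\le(u_b-u_{b-1})/2$, and induction applies.

Let $R=K^{1/u_B}$ and $t_b=\lceil R^{u_b}\rceil$. We show by induction that $\epsilon_b\le R^{1-u_{b+1}}$. This holds for $b=0$, and for $b\ge1$,
$$\epsilon_b\le R^{(1-\tau)(1-u_b)-\tau u_b}=R^{1-u_b-\tau}\le R^{1-u_{b+1}}.$$
Also $t_b^{-1/2}\le R^{-u_b/2}\le R^{1-u_{b+1}}$. By Lemma D.1, $t_b\mathcal E_{b-1}(t)\le2R$ for every $b$.

**Lower bound on $\mathcal R^\star$.** Take a minimizing schedule, and let $R=\mathcal R^\star/\gamma$. Lemma D.1 gives $t_b\epsilon_{b-1}\le R$ and $t_{b+1}\le R\sqrt{t_b}$. Hence
$$\epsilon_b=\epsilon_{b-1}(t_b\epsilon_{b-1})^{-\tau}\ge\epsilon_{b-1}R^{-\tau}\ge R^{-b\tau}.$$
It follows that $t_1\le R$ and $t_{b+1}\le R\min\{R^{b\tau},\sqrt{t_b}\}$. By induction $t_b\le R^{u_b}$. Since $t_B=K$, we get $R\ge K^{1/u_B}$. ∎

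## E Auxiliary Lemmas

**Lemma E.1** (Abbasi-Yadkori et al., 2011, Theorem 1). Let $(x_n,\xi_n)_{n\le N}$ be independent pairs in $\mathbb R^d\times\mathbb R$ with $\|x_n\|_2\le1$, $|\xi_n|\le H$ and $\mathbb E[\xi_n|x_n]=0$. Let $\Lambda=\lambda I+\sum_nx_nx_n^\top$ with $\lambda\ge1$. With probability at least $1-\delta$,
$$\Big\|\sum_nx_n\xi_n\Big\|_{\Lambda^{-1}}^2\le H^2\big(d\log(1+N)+2\log(1/\delta)\big).$$

**Lemma E.2** (Tropp, 2012, Theorem 1.1). Let $X_n$ be finitely many independent positive semidefinite $d\times d$ matrices with $\|X_n\|\le1/\lambda$ and $\sum_n\mathbb EX_n=I$. Then $\sum_nX_n\succeq I/2$ with probability at least $1-de^{-\lambda/8}$.

**Lemma E.3** (Kiefer and Wolfowitz, 1960). Every nonempty finite set $\mathcal X\subset\mathbb R^d$ carries a distribution $u$ with $xx^\top\preceq d\,\mathbb E_{x'\sim u}[x'x'^\top]$ for all $x\in\mathcal X$. A distribution is called 2-approximate if this holds with $2d$ in place of $d$.
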